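# No Algorithm Closes the Gap Between Neuron Pursuit and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies gradient descent on two-layer ReLU networks as the scale of initialization tends to zero. Greedy algorithms such as *Neuron Pursuit* (NP) aim to reproduce this limit by adding one neuron at each saddle point. We show that no algorithm can do so in general, because the limit is uncomputable. For every sufficiently small rational step size, we construct training sets of bounded size, dimension and norm, with three-dimensional labels. At every large width, gradient descent from Gaussian initialization passes a bounded number of saddle points and fits the data with high probability. It reaches the network returned by NP if and only if a given counter machine does not halt. The machine is executed by the small weights while the loss stays on a plateau.

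## 1 Introduction

A network trained from small initialization often learns in stages. The loss stays nearly constant for a long time, a few neurons grow, and the loss drops to the next plateau. This suggests that training from vanishing initialization is a greedy algorithm in disguise. Such a description would explain which of the many interpolating networks is selected.

Several works support this view. Li et al. (2021) related matrix factorization to greedy low-rank learning. For diagonal linear networks, Berthier (2023) and Pesme and Flammarion (2023) gave algorithms that compute the limiting trajectory. For two-layer ReLU networks on orthogonal inputs, the limit was determined by Boursier et al. (2022) and, under mild over-parameterization, by Town et al. (2026). Kunin et al. (2025) proposed Alternating Gradient Flows as a general description of two-layer networks.

Kumar and Haupt (2025) studied saddle points at which some neurons have zero weights. For sufficiently smooth networks, they showed that the small weights near such a point converge in direction under gradient flow. This led them to NP, which adds the neuron best correlated with the residual and then retrains. They observed that NP and gradient descent can give different results, and proposed closing this gap. They attributed it in part to the unknown directions with which the small weights arrive at a saddle point.

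There are also negative results. Vardi and Shamir (2021) ruled out nontrivial, exact, data-independent regularizers for a ReLU neuron, and suggested approximate or data-dependent descriptions instead. Closest to our work, Chatziafratis et al. (2019) showed that online gradient descent can carry out polynomial-space computations. Abbe and Sandon (2020) and Welper (2020) emulate general algorithms by training specially designed networks. None of these results excludes an algorithm for the small-initialization limit of a standard network.

### 1.1 Our Contributions

In Theorem 2, we reduce the halting problem to predicting this limit within a constant error. The network is an ordinary two-layer ReLU network, trained by full-batch gradient descent on the square loss. The step size can be arbitrarily small and the width arbitrarily large. It follows, without any complexity assumption, that no modification of NP matches gradient descent on all training sets. Even the question of whether the two agree is undecidable.

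The simulation of machines by piecewise affine maps is classical (Moore, 1990; Koiran et al., 1994; Blondel et al., 2001). The difficulty here is that we control only the data. The map must be a small gradient step, the neurons start at random, and training must continue to an interpolant after the computation. Our main technical step is an exact embedding of a counter machine into the updates of one small neuron. We then use the preceding plateau to start the machine correctly at every width.

### 1.2 Notation

Norms are Euclidean for vectors and spectral for matrices, and $\hat v=v/\|v\|$. The standard basis of $\mathbb R^3$ is $o_0,o_1,o_2$. The scale of initialization is $\delta$, and $\ell=\ln(1/\delta)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with everything else fixed. The letters $c,C$ denote positive absolute constants.

## 2 Background

### 2.1 Gradient Descent

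We consider the network and loss
$$
\mathcal H(x;\mathbf w)=\sum_{j=1}^m b_j\,\sigma(a_j^\top x),\qquad \mathcal L(\mathbf w)=\frac12\sum_i\|\mathcal H(x_i;\mathbf w)-y_i\|^2,
$$
where $\sigma(t)=\max(t,0)$, $a_j\in\mathbb R^d$ and $b_j\in\mathbb R^3$. Gradient descent has step size $\eta$, uses $\sigma'(0)=0$, and starts at $\mathbf w(0)=\delta\mathbf w_0$.

A neuron $\theta=(a,b)$ *sees* an input $x$ if $a^\top x>0$. Its update is
$$
\theta\leftarrow M(G)\theta,\qquad M(G)=\begin{pmatrix}I&\eta G^\top\\ \eta G&I\end{pmatrix},\qquad G=\sum_{i:\,a^\top x_i>0}\big(y_i-\mathcal H(x_i;\mathbf w)\big)x_i^\top. \tag{1}
$$

### 2.2 Neuron Pursuit

NP starts from the empty network. Given the residuals $\bar y_i$, it maximizes the Neural Correlation Function (NCF)
$$
\mathcal N(a,b)=\sum_i(\bar y_i^\top b)\,\sigma(a^\top x_i)
$$
over the unit sphere. It adds a small multiple of the maximizer as a new neuron, runs gradient descent to convergence, and repeats. This is the vector-output version described by Kumar and Haupt (2025), with the maximization performed exactly.

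### 2.3 Counter Machines

A two-counter machine has finitely many states and two nonnegative integer counters. Each non-halting state increments a counter, decrements a positive counter, branches on whether a counter is zero, or simply jumps to another state. Branching changes no counter. After inserting jumps, we may assume that no state leads directly to itself.

**Lemma 1 (Minsky, 1967, Chapter 14).** *There is a two-counter machine $\mathcal M$ for which the following problem is undecidable: given $N$, does $\mathcal M$ halt when started with counters $(N,0)$?*

We fix this machine throughout. Its initial state is $s_0$, and a configuration is written $\chi=(s,N_1,N_2)$.

## 3 Gradient Descent Near Saddle Points

### 3.1 An Informal Analysis

Near a saddle point the residual is almost constant. By (1), a small neuron is then multiplied at each step by a matrix that depends only on the inputs it sees. If several activation boundaries lie within one step of each other, the neuron can hop between the regions they separate.

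We let these regions represent the states of $\mathcal M$. The neuron grows by the same factor $\lambda>1$ at every step. Counter $r$ is stored in one incoming and one outgoing weight, whose relative size is proportional to $\lambda^{-N_r}$. Multiplying these two weights by $1$, $\lambda$ or $\lambda^2$ increments, preserves or decrements the counter.

A random neuron does not start in the initial configuration. We therefore use the first plateau to align some neurons with a starting direction and to make them much larger than the other small neurons. They run $\mathcal M$ on the second plateau, whose length tends to infinity as $\delta\to0$.

The outcome is recorded on two training inputs. If $\mathcal M$ halts, the prepared neurons fit one of them, and another neuron later fits the other. If it does not halt, the neuron preferred by NP fits both at once.

### 3.2 Main Results

**Theorem 2.** *There are integers $d,n$, a test input $x_\star\in\mathbb Q^d$ and constants $\eta_0,c,C>0$ with the following property. For every rational $\eta\in(0,\eta_0]$, there is an algorithm that maps $N\in\mathbb N$ to*

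- *a training set $\mathcal D_N$ of at most $n$ samples in $\mathbb Q^d\times\mathbb Q^3$, with inputs and labels of norm at most $2$, and*
- *two networks $F_0,F_1$ that interpolate $\mathcal D_N$, with $F_0(x_\star)=0$ and $\|F_1(x_\star)\|\ge1/2$,*

*such that the following statements hold.*

*(i) NP terminates on $\mathcal D_N$ and returns $F_0$.*

*(ii) Let $F=F_1$ if $\mathcal M$ halts on $N$, and $F=F_0$ otherwise. For every width $m$, with probability at least $1-Ce^{-cm}$ over a standard Gaussian $\mathbf w_0$,*
$$
\sup_{\|x\|\le1}\|\mathcal H(x;\mathbf w(k))-F(x)\|=O(\delta^c)\qquad\text{uniformly for }\ \frac{C\ell}{\eta}\le k\le\delta^{-c}.
$$
*The event on which this holds is an open set that does not depend on $N$.*

Training on these instances is successful: the loss becomes polynomially small in $\delta$ after logarithmically many steps. The limit does not depend on the width or, on the stated event, on the initial direction. It is one of two explicit networks. Only the choice between them is uncomputable. The construction is in Section 4 and the proof is in Appendix B.

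**Corollary 3.** *Fix a rational $\eta\in(0,\eta_0]$.*

1. *No algorithm, given $\mathcal D_N$, always halts and predicts $F(x_\star)$ with error less than $1/4$.*
2. *It is undecidable whether NP returns the small-initialization limit of gradient descent.*
3. *No semialgebraic optimization problem, constructed computably from the data, always has minimizers that all predict $F(x_\star)$ with error less than $1/4$.*

*Proof.* The first two statements follow from Lemma 1 and Theorem 2. For the third, the first-order theory of the reals is decidable (Tarski, 1951). One could therefore decide whether a minimizer predicts a vector of norm below $1/4$, and hence whether $\mathcal M$ halts. ∎

The third statement includes minimizing a data-dependent semialgebraic regularizer over the interpolating networks of a given width.

### 3.3 Additional Discussion

**Over-parameterization.** Kumar and Haupt (2025) argue that a wide network is likely to activate a dominant KKT point of the NCF. On the halting instances, gradient descent activates a non-dominant one however large the width is. The advantage gained on the first plateau is a power of $\delta$, which no fixed number of additional neurons can offset.

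**How small the initialization must be.** For rational $\delta$ and $\mathbf w_0$, each iterate can be computed exactly. Hence no computable choice of $\delta$ from the data always brings the prediction within $1/4$ of its limit.

**Scope.** The theorem is a worst-case statement in exact arithmetic, and the data depend on $\eta$. It uses the discrete steps of gradient descent and makes no claim about gradient flow. It covers training up to step $\delta^{-c}$, long after the data have been fitted, but not the limit $k\to\infty$ at fixed $\delta$.

## 4 The Training Sets

We describe the data by *terms* $(z,y,\pi)$ with rational entries and $\pi>0$. We call $y$ the label of the term and $\|y\|\|z\|$ its *weight*. By Lagrange's theorem, $1/\pi$ is a sum of at most four squares of positive rationals $t_l$. The term stands for the samples $(t_lz,\,t_l\pi y)$. In this notation, the matrix in (1) is
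$$
G=\sum_{i:\,a^\top z_i>0}r_iz_i^\top,\qquad r_i=y_i-\frac{\mathcal H(z_i;\mathbf w)}{\pi_i}. \tag{2}
$$
The numbers $\pi_i$ are specified in Section 4.2.

The machine will use $H-4$ terms, where $H$ depends only on $\mathcal M$. Put
$$
\nu_p=10^{-4}\,20^{-p}\quad(p\ge0),\qquad \eta_0=\tau=\nu_H/10.
$$
We choose small positive rationals in the following order.

1. Absolute constants $\kappa$ and then $\omega$. We put $\mu_h=\omega^h$ and $\mu_*=\omega^{H+1}$.
2. Given $\eta$, a number $q$ with $q^2\le\omega\mu_*\eta$.
3. A number $\alpha$, and then $\epsilon_0\le\alpha^2$.

Each is sufficiently small in terms of those before it. None depends on $N$, so all can be built into the reduction. Finally, let
$$
\lambda=1+q^2,\qquad \beta=q\alpha,\qquad \epsilon=\epsilon_0\lambda^{-N}.
$$

### 4.1 The Machine Terms

The input space has an orthonormal basis consisting of $e_0,e_1,e_2,e_{\rm in},e_+$, one vector $e_s$ for each state, some private vectors introduced below, and $f_1,\dots,f_H$.

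For a non-halting state $s$, and for the halting state, define
$$
v_s=e_0+\alpha e_{\rm in}+\beta e_s,\qquad v_{\rm halt}=e_0+\alpha e_{\rm in}+3\alpha e_{\rm halt}.
$$
The configuration $\chi=(s,N_1,N_2)$ is represented by $\theta(\chi)=(a(\chi),b(\chi))$, where
$$
a(\chi)=v_s+\beta\sum_{r=1}^2\lambda^{-N_r}e_r,\qquad b(\chi)=o_0+\beta\sum_{r=1}^2\lambda^{-N_r}o_r.
$$
For a transition $s\to s'$ that changes counter $r$ by $\Delta_r$, set
$$
\eta G_{s\to s'}=o_0(\lambda v_{s'}-v_s)^\top+\sum_{r=1}^2(\lambda^{1-\Delta_r}-1)\,o_re_r^\top .
$$
Since $s'\ne s$ and $\beta^2=(\lambda-1)\alpha^2$,
$$
1+(\lambda v_{s'}-v_s)^\top v_s=1+\lambda(1+\alpha^2)-(1+\alpha^2+\beta^2)=\lambda. \tag{3}
$$
Consequently, if $\chi'$ is the successor of $\chi$, then
$$
M(G_{s\to s'})\,\theta(\chi)=\lambda\,\theta(\chi'). \tag{4}
$$

The machine is entered from $\bar\theta=(\bar a,\bar b)$, where
$$
\bar a=e_0+\beta(\lambda^{-N}e_1+e_2),\qquad \bar b=o_0+\beta(\lambda^{-N}o_1+o_2).
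$$
Define
$$
G_{\rm run}=\frac{q^2}{\eta\|\bar b\|^2}\,\bar b\bar a^\top,\qquad z_{\rm in}=\frac{\lambda}{\eta\|\bar b\|^2}(\alpha e_{\rm in}+\beta e_{s_0}+\epsilon e_0),\qquad G_{\rm in}=\bar bz_{\rm in}^\top .
$$
The *entry term* has input $z_{\rm in}$ and label $\bar b$.

All other machine terms come from *gates*. A gate $(\zeta,Q)$ contributes the matrix $Q$ when $\zeta^\top a>0$. We realize it by differences of nearby ReLUs, a device also used by Bubeck et al. (2020). For each $l\in\{0,1,2\}$, take two new private vectors $e',e''$ and add the four terms
$$
\frac{\mu_*}2\Big(\zeta+\frac{Q^\top o_l}{\mu_*}+e_+\pm e'\Big)\ \text{ with label }o_l,\qquad \frac{\mu_*}2(\zeta+e_+\pm e'')\ \text{ with label }-o_l.
$$
The sum of $yz^\top$ over these twelve terms is $Q$. The components along $e_+,e',e''$ cancel in this sum. They will allow the terms to be fitted separately later.

We use the following gates. Here $s'$ is the successor of $s$. If $s$ branches on counter $r$, then $s'$ is its successor when $N_r>0$, and $s''$ is its successor when $N_r=0$.

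| Gate | $\zeta$ | $Q$ |
|---|---|---|
| main | $e_0$ | $G_{\rm run}$ |
| each non-halting state $s$ | $e_s-\frac\beta2e_0$ | $G_{s\to s'}-G_{\rm run}-G_{\rm in}$ |
| each branching state $s$ | $e_s+e_r-\frac\beta2(3+\lambda^{-1})e_0$ | $G_{s\to s''}-G_{s\to s'}$ |

### 4.2 The Remaining Terms

Number the machine terms $(z_h,y_h)$ by $h=5,\dots,H$. Define
$$
\xi_1=e_0-e_{\rm in}-\sum_se_s,\qquad \xi_2=\xi_4=-20e_+-e_0-e_{\rm in},\qquad \xi_3=e_{\rm halt}-e_{\rm in}-e_+-\alpha e_0.
$$
For $h\ge5$, let
$$
\xi_h=\begin{cases}e^{(h)}-\frac12e_+-\frac1{10}(e_0+e_{\rm in})&\text{for a gate term with signed private vector }e^{(h)},\\[2pt] e_{\rm in}-e_+-\frac1{10}e_0&\text{for the entry term.}\end{cases}
$$
Put
$$
u_h=f_h-\kappa\sum_{h'=1}^Hf_{h'}+\kappa\xi_h .
$$
For small $\kappa$, these vectors are nearly orthonormal, and $u_h^\top u_{h'}\le-\kappa$ for $h\neq h'$.

We add the following terms.

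- Terms 1 and 2 have inputs $z_1=u_1$ and $z_2=u_2/10$, and label $\bar b$.
- Terms 3 and 4 have inputs $z_3=\mu_4u_3$ and $z_4=\mu_4u_4$, and label $o_0$.
- For each $h\ge5$, an *anchor* has input $\mu_hu_h-z_h$ and label $y_h$.

The terms are grouped into *clusters*, each with a vector $u(\mathcal C)$.

| Cluster | Terms | $u(\mathcal C)$ |
|---|---|---|
| $\mathcal C_{12}$ | 1 and 2 | $u_1+u_2/10$ |
| $\mathcal C_{34}$ | 3 and 4 | $u_3+u_4$ |
| $\mathcal C_h$, $h\ge5$ | term $h$ and its anchor | $u_h$ |

For $i\in\mathcal C$, set $\pi_i=u(\mathcal C)^\top z_i$. This is positive by Lemma 4 below, and it completes the definition of $\mathcal D_N$.

We also regard $\mathcal C_3=\{3\}$ and $\mathcal C_4=\{4\}$ as clusters, with
$$
u(\mathcal C_h)=\frac{(u_3+u_4)^\top u_h}{\|u_h\|^2}\,u_h,\qquad h=3,4.
$$
Every cluster has a common label $y(\mathcal C)$ and satisfies
$$
\pi_i=u(\mathcal C)^\top z_i\ \ (i\in\mathcal C),\qquad w(\mathcal C):=\sum_{i\in\mathcal C}z_i\ \text{ is a positive multiple of }u(\mathcal C). \tag{5}
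$$
Its *rate* is $\mu(\mathcal C)=\|y(\mathcal C)\|\|w(\mathcal C)\|$.

Let $F_0(x)$ be the sum of $y(\mathcal C)\sigma(u(\mathcal C)^\top x)$ over $\mathcal C_{12},\mathcal C_{34},\mathcal C_5,\dots,\mathcal C_H$. Define $F_1$ in the same way, with $\mathcal C_3,\mathcal C_4$ in place of $\mathcal C_{34}$. Let $x_\star=f_3-f_4$.

**Lemma 4.** *There are an absolute constant $\gamma\in(0,1)$, independent of $\omega$, and a number $\rho_0>0$, independent of $N$ and $\epsilon_0$, such that the following hold.*

1. *A vector within angle $\gamma$ of $u(\mathcal C)$ sees exactly the terms of $\mathcal C$. A vector within angle $\gamma$ of $u_1$ sees exactly term 1 and the main gate.*
2. *Apart from the entry term, a vector within distance $\rho_0$ of $\bar a$ sees exactly term 1 and the main gate.*
3. *Let $a$ be within distance $\rho_0$ of $a(\chi)$. If $\chi$ is non-halting, then $a$ sees only term 1 and machine terms, and the sum of $yz^\top$ over those machine terms is the transition matrix of $\chi$. If $\chi$ is halting, then $a$ sees term 3 and does not see term 4.*

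The proof is in Appendix B.1. The first statement and (5) show that $F_0$ and $F_1$ interpolate the data. Their values at $x_\star$ are as claimed, since $u_h^\top x_\star$ is $1$ for $h=3$, $-1$ for $h=4$, and zero otherwise.

The ratio $\|z_i\|^2/\pi_i$ is close to $1$ for terms 1 and 2, and at most $C\omega$ for the others. Thus the squared norms of all training inputs sum to at most $3$. Each training label has norm at most $\sqrt{\pi_i}\|y_i\|\le2$.

## 5 Conclusion

We showed that the small-initialization limit of gradient descent on two-layer ReLU networks is uncomputable. On our instances, training follows the saddle-to-saddle picture and activates one direction at a time. The obstruction lies in the step that NP replaces by a maximization: determining what the small weights do near a saddle point. Any exact greedy description of gradient descent must therefore restrict the data or the architecture.

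Our construction leaves open whether scalar labels suffice, and whether one family of training sets can work for all small step sizes. It would also be useful to find checkable conditions on the data under which NP does agree with gradient descent.

## Appendix A. Key Lemmata

Write $\theta_*(w,y)=(\hat w,\hat y)/\sqrt2$. When a neuron makes an acute angle with this vector, let $\vartheta$ be the tangent of that angle.

**Lemma 5.** *Let $\mu=\|y\|\|w\|$ and $G=t\,yw^\top+E$, where $t\in[0,1]$ and $\|E\|\le\rho$. If $\eta\mu\le1$ and $\eta\rho(1+\vartheta)\le1/2$, then after one update*
$$
\vartheta'\le\frac{\vartheta}{1+\eta t\mu}+2\eta\rho(1+\vartheta)^2 .
$$

*Proof.* The matrix $M(t\,yw^\top)$ multiplies $\theta_*$ by $A=1+\eta t\mu$, and has norm at most one on its orthogonal complement. With $x=\eta\rho(1+\vartheta)$, this gives $\vartheta'\le(\vartheta+x)/(A-x)\le\vartheta/A+2x(1+\vartheta)$. ∎

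We will use the following consequence. Suppose that $G=yw^\top+O(\delta^{2\nu})$ for $O(\ell)$ steps, starting from $\vartheta\le1$. The norm grows by a factor of at most $1+\eta\mu+O(\delta^{2\nu})$ per step. Iterating Lemma 5 therefore shows that
$$
\text{growth by a factor of at least }\delta^{-\nu}\quad\Longrightarrow\quad\vartheta=O(\delta^\nu). \tag{6}
$$

The next lemma controls neurons with arbitrary directions. Let $D$ be $\{1,2\}$, $\{3,4\}$, $\{4\}$ or a single anchor. Let $y$ be its label and $\mu_D$ its total weight. For $S\subseteq D$, put $w_S=\sum_{i\in S}z_i$ and $\mu_S=\|y\|\|w_S\|$. A nonzero neuron is *caught by $S$* if $S\ne\emptyset$ is the set of terms of $D$ that it sees, and $\hat y^\top b\ge\tau\|\theta\|$.

**Lemma 6.** *There is an absolute constant $\rho\in(0,\tau]$, independent of $\omega$, with the following property. Suppose that, throughout an interval of steps, a neuron has $G=yw_S^\top+E$, where $S$ is the subset of $D$ that it currently sees and $\|E\|\le\rho\mu_D$.*

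1. *Until it is caught, its norm grows by a factor of at most $1+8\tau\eta\mu_D$ per step.*
2. *Once it is caught, $S$ stays fixed and its norm grows by a factor of at most $1+\eta(\mu_S+\rho\mu_D)$ per step. After $C/(\eta\mu_D)$ further steps, it stays within angle $\gamma/10$ of $\theta_*(w_S,y)$.*

*Proof.* For an uncaught neuron, $b^\top Ga\le(\tau+\rho)\mu_D\|\theta\|^2$. The first statement follows from $\eta\mu_D\le2\tau$ and
$$
\|M(G)\theta\|^2\le\|\theta\|^2+4\eta\,b^\top Ga+\eta^2\|G\|^2\|\theta\|^2 .
$$

For the second, note that $w_S$ has positive inner product with the inputs in $S$ and negative inner product with those in $D\setminus S$. The angular margins are absolute constants. Also, $\mu_S\ge\mu_D/12$.

Count steps from the moment of capture, normalize $\|\theta_0\|=1$, and put $A=1+\eta\mu_S$. Let $\tilde\theta_k=M(yw_S^\top)^k\theta_0$. Since $w_S^\top a_0>0$, diagonalization gives
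$$
\theta_*^\top\tilde\theta_k\ge\frac{\tau A^k}{\sqrt2},\qquad \hat y^\top\tilde b_k\ge\frac{\tau A^k}2,
$$
while the component orthogonal to $\theta_*$ has norm at most one. Let $k'$ be the first step with $A^{k'}\ge100/(\tau\gamma)$. Then $k'\le C/(\eta\mu_D)$. For $k\le k'$, as long as $S$ has not changed,
$$
\|\theta_k-\tilde\theta_k\|\le(A+\eta\rho\mu_D)^k-A^k\le C\rho A^k.
$$
For small $\rho$, this gives $\hat y^\top b_k\ge\tau\|\theta_k\|/4$. The increment of $a_k$ is then within angle $C\rho$ of $w_S$, so $S$ does not change at the next step. At step $k'$ we have $\vartheta\le\gamma/20$. Lemma 5 keeps $\vartheta\le\gamma/10$ afterwards, and the same argument keeps $S$ fixed. The growth bound follows from $\|G\|\le\mu_S+\rho\mu_D$. ∎

The last lemma describes how a cluster is fitted.

**Lemma 7.** *Fix $\nu>0$ and a cluster $\mathcal C$, with vector $u$, label $y$ and rate $\mu$. Suppose that at some step a nonempty group of neurons has total norm $o(1)$, and each member is within angle $O(\delta^\nu)$ of $\theta_*(u,y)$. Consider at most $\delta^{-\nu/2}$ further steps, during which all other neurons that see a term of $\mathcal C$ have norm $O(\delta^\nu)$.*

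*Then every member of the group continues to see exactly $\mathcal C$. On the unit ball the group computes $\phi_k\,y\,\sigma(u^\top x)+O(\delta^\nu)$, and*
$$
r_i=(1-\phi_k)y+O(\delta^\nu)\quad(i\in\mathcal C),\qquad \phi_{k+1}=\phi_k\big(1+\eta\mu(1-\phi_k)\big)^2. \tag{7}
$$
*The sequence $\phi_k$ increases to $1$. Once $\phi_k\ge1/2$, it satisfies $1-\phi_{k+1}\le(1-\eta\mu)(1-\phi_k)$.*

*Proof.* Let $\Theta$ collect the weights of the group, and let $\bar\Theta$ be obtained by projecting each member onto $\theta_*(u,y)$. Evolve $\bar\Theta$ with no other neurons present. By (5), its matrix is $G=(1-\phi)\,y\,w(\mathcal C)^\top$, where $\phi=\|\bar\Theta\|^2/(2\|y\|\|u\|)$. Hence $\bar\Theta$ is multiplied by $1+\eta\mu(1-\phi)$ at each step. This gives the recursion in (7), and its stated properties follow since $\eta\mu\le1/2$.

While the activation patterns are fixed, the gradient step of the group is a polynomial map. Its derivative is $I-\eta J^\top J$ plus a matrix of norm $\eta\|G\|$, where $J$ is the Jacobian of the outputs. Near $\bar\Theta$ we have $\|J\|^2\le3\|\Theta\|^2\le9$, so $\|I-\eta J^\top J\|\le1$.

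Put $\mathcal E_k=\|\Theta_k-\bar\Theta_k\|/\|\bar\Theta_k\|$. Between $\Theta_k$ and $\bar\Theta_k$, the derivative has norm at most $1+\eta\mu(1-\phi_k)+O(\mathcal E_k)$. The other neurons change $G$ by $O(\delta^{2\nu})$. Therefore
$$
\mathcal E_{k+1}\le\mathcal E_k+O(\mathcal E_k^2+\delta^{2\nu}),
$$
and $\mathcal E_k=O(\delta^\nu)$ throughout. This proves the estimates for the output and for $r_i$. By Lemma 5, the angle of each member stays $O(\delta^{\nu/2})$. Lemma 4 then shows that the patterns do stay fixed. ∎

## Appendix B. Proofs Omitted from Sections 3 and 4

### B.1 Proof of Lemma 4

Let $a$ be $\bar a$, or $a(\chi)$ for a non-halting $\chi$. The definitions give the following bounds.

| Gate | $\eta\Vert Q\Vert$ is at most | $\eta\Vert Qa\Vert$ is at most | $\lvert\zeta^\top a\rvert$ is at least |
|---|---|---|---|
| main | $q^2$ | $2q^2$ | $1$ |
| state | $C(q^2+\alpha)$ | $C(q^2\beta+\alpha^2)$ | $\beta/2$ |
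| branch | $C\alpha$ | $C\alpha^2$ | $q^2\beta/4$ |

In the second row, the leading parts $q^2o_0e_0^\top$ of $\eta G_{s\to s'}$ and $\eta G_{\rm run}$ cancel. By the choice of $q$ and $\alpha$, every gate satisfies
$$
\|Q\|\le C\omega\mu_*,\qquad \|Qa\|\le\tfrac12\mu_*|\zeta^\top a|.
$$
The vector $a$ is orthogonal to $e_+$ and to the private vectors. It therefore sees all twelve terms of a gate if $\zeta^\top a>0$, and none otherwise.

The main gate is always seen. The gate of $s$ is seen exactly in state $s$. Its branch gate is seen exactly when, in addition, $N_r=0$. The entry term is seen by every $a(\chi)$. Adding the matrices gives the transition matrix of $\chi$.

For the remaining terms, $u_h^\top a=\kappa\xi_h^\top a$. The product $\xi_h^\top a$ is close to $1$ for $h=1$, to $-1$ for $h=2,4$, and to $-1/10$ for $h\ge5$. For $h=3$, it equals $-\alpha$ at $\bar a$, $-2\alpha$ at non-halting configurations, and $\alpha$ at halting configurations. The correction $z_h$ in an anchor has norm at most $C\omega\mu_h$ and does not affect its sign. All these margins are uniform in $N$, $\epsilon_0$ and the counters. This proves statements 2 and 3.

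For statement 1, let the parameters chosen after $\kappa$ tend to zero. The direction of an anchor tends to that of $u_h$, and the direction of the entry term tends to $e_{\rm in}$. The direction of a gate term tends to that of $\zeta^0+e_++e^{(h)}$, where $\zeta^0$ is $e_0$, $e_s$ or $e_s+e_r$. The inner products with these limiting machine vectors are as follows.

- For $\xi_1$, they are $1$ on the main gate and $-1$ on all other machine terms.
- For $\xi_2$ and $\xi_4$, they are at most $-20$ on gate terms and equal to $-1$ on the entry term.
- For $\xi_3$, they are all $-1$.
- For $\xi_h$ with $h\ge5$, they are at least $2/5$ on term $h$ and at most $-1/10$ on all others.

Together with the near-orthonormality of the $u_h$ and $u_h^\top u_{h'}\le-\kappa$, these give the claimed patterns with strict inequalities. Continuity gives $\gamma$. ∎

### B.2 Proof of Theorem 2(i)

Suppose NP has exactly fitted an initial segment of the list $\mathcal C_{12},\mathcal C_{34},\mathcal C_5,\dots,\mathcal C_H$, using one neuron along each $u(\mathcal C)$. Let $\mathcal C$ be the next cluster. The fitted terms have $r_i=0$, and the others have $r_i=y_i$.

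Let $D=\mathcal C$ for the first two clusters, and let $D$ be the anchor otherwise. The part of the NCF due to $D$ has the unique maximizer $\theta_*(w_D,y)$. The remaining terms have total weight at most $C\omega\mu_D$. For small $\omega$, every maximizer of the full NCF therefore has $a$ within angle $\gamma$ of $u(\mathcal C)$. In that region the NCF equals $(y^\top b)(w(\mathcal C)^\top a)$, so the maximizer is $\theta_*(u(\mathcal C),y)$.

The new neuron follows the exact radial solution from the proof of Lemma 7 and fits $\mathcal C$. The old neurons do not move. By induction, NP returns $F_0$. ∎

### B.3 Proof of Theorem 2(ii)

**The initialization.** Consider the $H$ vectors
$$
u_1+u_2/10,\quad u_1,\quad u_3+u_4,\quad u_4,\quad u_5,\ \dots,\ u_H,
$$
each with the label of its terms, writing $o_0$ in place of the nearby vector $\bar b$. We require, for each such pair $(u,y)$, a neuron of $\mathbf w_0$ at angle less than $\gamma/10$ from $\theta_*(u,y)$. We call it the *seed* of $u$.

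This event is open, does not depend on $N$, and has probability at least $1-He^{-cm}$. By Lemmata 4 and 5, a seed keeps its activation pattern and grows as long as the terms it sees have $r_i=y_i+o(1)$.

**Stages.** We divide training into stages $p=0,1,\dots$. At the start of stage $p$, some clusters have been fitted by groups of *active* neurons as in Lemma 7, with $1-\phi_k=O(\delta^{20\nu_p})$. All other neurons are *dormant* and have norm $O(\delta^{20\nu_p})$. This holds at step zero.

Let $k_p$ be the first step of the stage at which a dormant neuron has norm at least $\delta^{\nu_p}$. Until then, fitted terms have $r_i=O(\delta^{\nu_p})$ by Lemma 7. Unfitted terms are not seen by active neurons, so they have $r_i=y_i+O(\delta^{2\nu_p})$.

Call a neuron *aligned* with $\mathcal C$ if it is within angle $O(\delta^{\nu_p})$ of $\theta_*(u(\mathcal C),y(\mathcal C))$. We say that the stage *selects* $\mathcal C$ if

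- $k_p\le C\ell/\eta$,
- the unfitted terms have total weight at most $2.5\,\mu(\mathcal C)$, and
- at step $k_p$, every dormant neuron of norm greater than $\delta^{10\nu_p}$ is aligned with $\mathcal C$.

In that case, choose a group of aligned neurons containing all these large ones, and run $\lceil3\nu_p\ell/(\eta\mu(\mathcal C))\rceil$ further steps. While the conclusions of Lemma 7 hold, every neuron has $\|G\|\le3\mu(\mathcal C)$. The remaining dormant neurons thus grow by a factor $O(\delta^{-9\nu_p})$ and stay $O(\delta^{\nu_p})$. By induction on the step, Lemma 7 applies throughout, with $\nu=\nu_p$, to the new group and to all earlier groups.

The new sequence $\phi_k$ starts at order $\delta^{2\nu_p}$. It reaches $1/2$ within $1.1\,\nu_p\ell/(\eta\mu(\mathcal C))$ steps and ends with $1-\phi_k=O(\delta^{\nu_p})$. Since $\nu_p=20\nu_{p+1}$, the next stage can begin. It remains to identify the selected clusters.

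**Stage 0.** Apply Lemma 6 with $D=\{1,2\}$. Its hypothesis holds because all other terms have total weight at most $C\omega$. Up to errors of $10^{-5}$, the rates of the sets $\{1,2\}$, $\{1\}$ and $\{2\}$ are $\sqrt{1.01}$, $1$ and $1/10$.

The seed of $u_1+u_2/10$ bounds $k_0$ from above, and Lemma 6 bounds it from below. Together they show that $\eta k_0/\ell$ is within $10^{-4}$ of $(1-\nu_0)/\sqrt{1.01}$. At step $k_0$, we conclude the following.

- Neurons that were never caught, or were caught by $\{2\}$, have norm at most $\delta^{0.85}$.
- Neurons caught by $\{1\}$ have norm at most $\delta^{0.004}$.
- The seed of $u_1$ has norm at least $\delta^{0.006}$.

By (6), the neurons caught by $\{1,2\}$ with norm above $\delta^{0.85}$ are aligned with $\mathcal C_{12}$. The stage therefore selects $\mathcal C_{12}$, and we take all of them as its active group.

Let $\mathcal B$ be the set of neurons caught by $\{1\}$ with norm above $\delta^{0.85}$. It contains the seed of $u_1$. By Lemma 4 and (6), its members are within angle $O(\delta^{\nu_0})$ of
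$$
\theta_*(u_1+\varsigma\bar a,\ \bar b),\qquad \varsigma=\frac{q^2}{\eta\|\bar b\|^2}.
$$
At the end of the stage, the members of $\mathcal B$ have norm at most $\delta^{0.003}$. All other dormant neurons have norm at most $\delta^{0.84}$.

**Starting the machine.** Let $\phi_k$ now refer to $\mathcal C_{12}$, and let $k_*$ be the first step with $\phi_k\ge1/2$. Below, $K$ denotes constants that may depend on $\eta,q,\alpha$, but not on $N,\epsilon_0,m,\mathbf w_0$ or $\delta$.

Fix a neuron in $\mathcal B$. As long as it sees only term 1 and the main gate,
$$
G=\bar b\big((1-\phi_k)u_1+\varsigma\bar a\big)^\top+O(\delta^{\nu_0}).
$$
Summing its updates from step $k_0$ gives
$$
\theta=(T_1\bar a+T_2u_1,\ T_3\bar b)+o(1)\|\theta\|, \tag{8}
$$
with nonnegative, nondecreasing coefficients $T_1,T_2,T_3$. By Lemma 4, $\bar a$ and $u_1$ have the same strict pattern on every term except the entry term. Thus (8) remains valid until the entry term is seen.

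Up to step $k_*$, Lemma 5 keeps the neuron within angle $\gamma/4$ of $\theta_*(u_1,\bar b)$, so it does not yet see the entry term. Normalize its norm to one at step $k_*$, and put $i=k-k_*$. For bounded $i$, the errors above are $o(1)$.

We have $1-\phi_k\le(1-\eta)^i$ and $\|M(G_{\rm run})\|=\lambda$, so $\|\theta\|\le K\lambda^i$. Since $\sum_i(1-\eta)^i\lambda^i<\infty$, the increments due to term 1 have total norm at most $K$. Hence $1/K\le T_2\le K$, and the component of $\theta$ orthogonal to $\bar\theta$ has norm at most $K$. Those increments have nonnegative inner product with $\bar\theta$, and $M(G_{\rm run})\bar\theta=\lambda\bar\theta$. The component along $\bar\theta$ is therefore at least $\lambda^i/K$.

Up to $o(1)$, the sign of $z_{\rm in}^\top a$ is determined by
$$
\epsilon T_1-\kappa(\alpha+\beta-\epsilon)T_2 .
$$
The entry term is thus first seen at a step with $i=O(1)$ and $\lambda^i\ge1/(K\epsilon)$. At that step, $\theta$ is within angle $K\epsilon$ of $\bar\theta$, and $1-\phi_k\le\lambda^{-i}\le K\epsilon$. Writing $\chi_0=(s_0,N,0)$, direct calculation gives
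$$
\|M(G_{\rm run}+G_{\rm in})\bar\theta-\lambda\theta(\chi_0)\|\le K\epsilon .
$$
After the next update, the neuron is therefore a positive multiple of a vector within $K\epsilon$ of $\theta(\chi_0)$.

**Running the machine.** Divide by this multiple and count steps by $t$ from here. Let $\chi_t$ be the configurations of $\mathcal M$. We claim that
$$
\|\lambda^{-t}\theta_t-\theta(\chi_t)\|\le\rho_0 \tag{9}
$$
until the machine halts, step $k_1$ is reached, or $t$ exceeds $\ell/(\eta\mu_4)$. In this range, $\lambda^t\le\delta^{-\omega}\le\delta^{-\nu_1/2}$.

We first bound products of the transition matrices. They are block diagonal. On the two weights of counter $r$, the sum is multiplied by $\lambda^{1-\Delta_r}$, and the difference by a number in $[0,1]$. Between steps $i$ and $t$, the first factor accumulates to
$$
\lambda^{t-i+N_r(i)-N_r(t)}\le\lambda^{t+N},
$$
because $N_r(i)\le N+i$.

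Let $(x,x_0)$ be a vector in the remaining block, where $x_0$ is its $o_0$ coordinate. For a transition $s\to s'$, put $g=\lambda v_{s'}-v_s$, $P=x-x_0v_s$ and $P'=x'-x_0'v_{s'}$. By (3),
$$
P'=(I-v_{s'}g^\top)P,\qquad x_0'=\lambda x_0+g^\top P .
$$
The matrix $I-v_{s'}g^\top$ is within $C\alpha$ of $I-q^2e_0e_0^\top$, so its norm is at most $\sqrt\lambda$. Products in this block are therefore bounded by $K\lambda^{t-i}$. Altogether, every product of consecutive transition matrices ending at step $t$ has norm at most $K\lambda^{t+N}$.

Suppose (9) holds before step $t$. By Lemma 4 and (7), the actual matrix $G$ at each step $i<t$ differs from the transition matrix by at most $K\epsilon(1-\eta)^i+O(\delta^{\nu_1})$. Using (4) and summing the propagated errors,
$$
\|\lambda^{-t}\theta_t-\theta(\chi_t)\|\le K\lambda^N\Big(\epsilon+\sum_{i<t}\big(\epsilon(1-\eta)^i+O(\delta^{\nu_1})\big)\lambda^i\Big)\le K\epsilon_0+o(1).
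$$
For small $\epsilon_0$, this is less than $\rho_0$. This proves (9) by induction.

**Stage 1 when $\mathcal M$ halts.** The halting time does not depend on $\delta$. By (9) and Lemma 4, every neuron of $\mathcal B$ is caught by $\{3\}\subset D=\{3,4\}$ at a step $k_*+O(1)$. Lemma 6 applies from then on, since the residual of $\mathcal C_{12}$ is at most $K\epsilon+o(1)$ and the later terms have total weight at most $C\omega\mu_4$.

The seed of $u_1$ has lost at most a constant factor in norm since step $k_0$. Step $k_1$ is therefore reached within $0.007\,\ell/(\eta\mu_4)$ steps of the start of stage 1. During this time, dormant neurons outside $\mathcal B$ stay below $\delta^{0.8}$. By (6), the members of $\mathcal B$ with norm above $\delta^{10\nu_1}$ are aligned with $\mathcal C_3$. The stage selects $\mathcal C_3$.

**Stage 1 when $\mathcal M$ does not halt.** The seed of $u_3+u_4$ has rate close to $\sqrt2\,\mu_4$. Step $k_1$ is therefore reached within $0.71\,\ell/(\eta\mu_4)$ steps of the start of the stage. Thus (9) holds up to $k_1$, and the neurons of $\mathcal B$ stay below $\delta^{0.002}$.

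Apply Lemma 6 with $D=\{3,4\}$ to the other dormant neurons. Until such a neuron is caught by $\{3,4\}$, its rate is at most $1.01\mu_4$, so its norm stays below $\delta^{0.84-0.72}$. By (6), every neuron that exceeds $\delta^{10\nu_1}$ is aligned with $\mathcal C_{34}$. The stage selects $\mathcal C_{34}$.

**The remaining stages.** The unfitted clusters are now $\mathcal C_4,\dots,\mathcal C_H$ in the halting case, and $\mathcal C_5,\dots,\mathcal C_H$ otherwise. Let $\mathcal C_h$ be the first one remaining at stage $p$. Apply Lemma 6 with $D$ equal to its anchor, or with $D=\{4\}$ if $h=4$.

The seed of $u_h$ ensures that $k_p$ is reached within $1.1\,\ell/(\eta\mu_D)$ steps. Before being caught, a neuron grows by at most $\delta^{-9\tau}\le\delta^{-\nu_p}$. After being caught, it sees exactly $\mathcal C_h$ within $O(1)$ steps, at which time its norm is $O(\delta^{19\nu_p})$. By (6), it is aligned if it exceeds $\delta^{10\nu_p}$. The stage selects $\mathcal C_h$. This argument needs no information about the directions of the neurons in $\mathcal B$.

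There are fewer than $H$ stages, and they take at most $C\ell/\eta$ steps in total. Let $\nu\ge\nu_H$ be the exponent of the last stage. After it, all residuals are $O(\delta^\nu)$, so dormant norms change by a factor $1+O(\delta^\nu)$ per step. Lemma 7 therefore continues to apply to every group up to step $\delta^{-\nu/2}$.

Summing the outputs of the groups gives $F_1+O(\delta^\nu)$ when $\mathcal M$ halts, and $F_0+O(\delta^\nu)$ otherwise. This completes the proof. ∎
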